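\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\res}{\operatorname{res}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Local solvers for signed diagonally dominant problems\\ via residual subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as approximate personalized PageRank (APPR) are local because their iterates increase monotonically and stay inside the support of the solution. This argument fails when labels or edges have both signs. We show that diagonal dominance alone gives locality. Consider minimizing a positive definite, symmetric diagonally dominant quadratic, with arbitrary signs, plus a separable convex penalty. A working-set method that samples nodes in proportion to their residuals finds the exact minimizer after reading, in expectation, at most twice as many columns as the minimizer has nonzeros. A deterministic variant has the same bound. The factor $2$ is optimal for deterministic algorithms, and no bounded factor is possible if dominance may fail by any fixed margin. For $\ell_1$ and box penalties, including plain linear systems, we also bound the running time. A deterministic algorithm reaches $\ell_1$ optimality residual $2\epsilon$ in time $N^{1+o(1)}$, where $N$ is the number of initially violated coordinates plus the smallest support volume of \emph{any} vector with residual $\epsilon$. This time bound assumes that the numerical range of the data, the condition number and $1/\epsilon$ are polynomial in $N$.
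\end{abstract}

\section{Introduction}

Many learning tasks on massive graphs reduce to a linear system, or a penalized quadratic program, in a graph Laplacian. Often the answer is concentrated on a small part of the graph, and one would like to pay only for that part. The APPR method \citep{acl} does this for a nonnegative seed on a graph with nonnegative weights. Mass only accumulates, so a node that becomes active is never a mistake.

Node labeling does not have this structure. Labels are $\pm1$, edges may express dissimilarity, and kernel machines add box constraints. A node can then appear to need a nonzero value only because the mass that will cancel its residual has not yet arrived. Huang, Luo, Babanezhad and Sun \citep{huang} close their study of subsampled APPR by asking whether the scheme extends to such problems. They observe that monotonicity fails, while the iterates often stay in the support of the solution. They leave open whether this can be proved, and whether it survives rescaling of the diagonal.

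We read this as a question about all algorithms: \emph{for which quadratic programs can the work be bounded by the size of the answer?} Exact containment in the support turns out to be impossible, already for $4\times4$ signed matrices. But under diagonal dominance, after solving on any working set, \emph{at least half of the remaining residual lies on the true support}. We cannot tell which half, but a node sampled from the residual is correct with probability at least $1/2$. A robust form of this inequality drives all our algorithms.

\paragraph{Contributions.} Let the matrix be positive definite and symmetric diagonally dominant (SDD), with arbitrary signs. We assume that the coordinates violating optimality at $0$ are listed in the input.
\begin{itemize}\itemsep0pt
\item For every separable convex penalty, we find the exact minimizer by reading at most twice as many columns as it has nonzeros. For residual $(1+\delta)\epsilon$, we read at most $2(1+1/\delta)$ times the sparsity of the sparsest vector with residual $\epsilon$. Neither bound involves the dimension or the condition number (Theorem~\ref{th:columns}).
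\item The factor $2$ is optimal for deterministic algorithms. If off-diagonal row sums may exceed the diagonal by any fixed factor, then $\Omega(n)$ columns are needed even for a $2$-sparse solution, and even when an unknown rescaling restores dominance (Theorem~\ref{th:lower}).
\item Under strict dominance, with entry queries and neighbor sampling, the number of probes can be made independent of the node degrees (Theorem~\ref{th:hubs}).
\item For $\ell_1$ and box penalties with polynomially bounded data, the total time is almost linear in the length of the input list plus the support volume of the best sparse approximate solution (Theorem~\ref{th:time}). This is an output-sensitive counterpart of fast SDD solving.
\end{itemize}

\subsection{Related works}

\subsubsection{Applications.}
Laplacian regularization for node labeling goes back to \citep{belkin,zhu}. Zhou, Sun and Babanezhad \citep{fastonl} use local push for online labeling, and \citep{huang} subsample the neighbors of high-degree nodes. Working-set methods are standard for the lasso and for support vector machines \citep{blitz}. Known bounds on their size, such as those of \citep{zhang,cheng}, depend on restricted condition numbers or on the accuracy. For general matrices, even approximately sparsest solutions are hard to find \citep{natarajan,fkt}.

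\subsubsection{Primary tool.}
\paragraph{Local methods for linear systems.}
For M-matrices with nonnegativity constraints, monotone active-set methods are classical \citep{chandra}. APPR takes $O(1/(\alpha\epsilon))$ time for teleportation $\alpha$ and degree-normalized error $\epsilon$. Its $\ell_1$-regularized form \citep{fountoulakis} was accelerated in \citep{mwp,wy,cwy,zhou26}. The best bound we know is the $\epsilon^{-1-o(1)}$ expected time of Li, Xu, Yang and Zhou \citep{li}, for unweighted graphs and with idealized SDD solves.

These results concern nonpositive off-diagonal entries and rest on nonnegative mass. A signed right-hand side can be split into two nonnegative ones, but this discards cancellation. If $b=Qe_v$, the solution has one nonzero, while each half of $b$ diffuses over the component of $v$. With a penalty, splitting is not available at all. Global solvers \citep{st,cpw} read the whole matrix, and the sublinear solver of \citep{akp} estimates single coordinates in time depending on the conditioning.

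\paragraph{Ideas we use.}
Lemma~\ref{lem:half} is proved by testing against a sign vector, as in the $L^1$ contraction estimates of Brezis and Strauss \citep{brezis}. Our two selection rules adapt the vertex cover algorithms of Pitt \citep{pitt} and of Bar-Yehuda and Even \citep{bye}. The running time uses Gremban's double cover \citep{gremban}, the $\ell_1$ descent framework of \citep{ckl22,bls}, and, as a black box, the dynamic min-ratio cycle solver of \citep{ckl24}. Retaining some residual at active nodes is used in \citep{wy,cwy,li}, and \citep{li} also cap the values of exterior nodes, which is analogous to our toll. To our knowledge, the competitive bounds below and the local almost-linear bound without monotonicity are new.

\section{Using graphs for sparse quadratic problems}\label{sec:setup}

\paragraph{Notation.} Let $V$ be a set of $n$ nodes. A symmetric matrix $Q\in\R^{V\times V}$ is SDD if $Q_{vv}\ge\sum_{u\ne v}|Q_{uv}|$ for all $v$. Nodes $u\neq v$ are neighbors if $Q_{uv}\ne0$. Let $c_v\ge1$ be the number of nonzeros in column $v$, and let $\vol(S)=\sum_{v\in S}c_v$. Except in Theorem~\ref{th:lower}(ii), $Q$ is SDD and positive definite.

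\paragraph{The problem.} We minimize
\begin{equation}\label{eq:F}
F(x)=\tfrac12x^TQx-b^Tx+\sum_{v}h_v(x_v)=\tfrac12x^TQx+\sum_vg_v(x_v),\qquad g_v(t)=h_v(t)-b_vt .
\end{equation}
Each $h_v:\R\to\R\cup\{\infty\}$ is closed and convex, with $h_v(0)=0$ and $\partial h_v(0)\neq\emptyset$. The minimizer is $x^*$, and $S^*=\supp(x^*)$. We measure error by the optimality residual
\[
\res_v(x)=\dist\big(-(Qx)_v,\ \partial g_v(x_v)\big),\qquad \res(x)=\sum_v\res_v(x).
\]
For $h=0$ this is $\|Qx-b\|_1$. By strong convexity, $\|x-x^*\|_2\le\res(x)/\lambda_{\min}(Q)$. Our benchmark is
\[
\vol_\epsilon=\min\{\vol(\supp z):\ \res(z)\le\epsilon\}\ \le\ \vol(S^*).
\]
It is the number of entries of $Q$ needed just to form $Qz$ for the best such $z$. It can be small even when $x^*$ is dense.

\paragraph{Access.} The input lists $V_0=\{v:\res_v(0)>0\}$, which is $\supp(b)$ when $h=0$. Given $v$, we can look up $b_v$, $h_v$ and $c_v$ in constant time, and read column $v$ in time $O(c_v)$. If $\supp(x)\subseteq A$, then $\res_v(x)=0$ outside $V_0$, $A$ and the neighbors of $A$. So the columns in $A$ determine all the residuals.

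\paragraph{Restricted problems.} Let $x_A$ minimize $F$ over vectors supported in $A$, and let $\rho(A)=\res(x_A)$. Then $\res_v(x_A)=0$ for $v\in A$.

\section{Residual subsampling}\label{sec:sub}

The proofs for this section are in Appendix~\ref{app:sub}. Call $r$ a \emph{residual vector} of $x$ if $-(Qx)_v-r_v\in\partial g_v(x_v)$ for all $v$. Call it \emph{aligned} if $r_vx_v\ge0$ for all $v$, and $|r_v|=\res_v(x)$ whenever $x_v=0$. The following lemma replaces monotonicity.

\begin{lemma}[Half of the residual is on the support]\label{lem:half}
If $r$ is an aligned residual vector of $x$, then for every $z$, with $S=\supp(z)$,
\[
\|r\|_1\le\res(z)+2\sum_{v\in S}|r_v| .
\]
In particular, for every set $A$,
\begin{equation}\label{eq:half}
\rho(A)\le\res(z)+2\sum_{v\in S\setminus A}\res_v(x_A).
\end{equation}
Hence $\rho(A)=\min\{\res(z):\supp(z)\subseteq A\}$, and $\rho$ is nonincreasing in $A$.
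\end{lemma}

\subsection{A competitive working set}

Give node $v$ a cost $\omega_v>0$, and write $\omega(S)=\sum_{v\in S}\omega_v$. The choice $\omega_v=1$ counts columns, and $\omega_v=c_v$ counts entries.

\begin{algorithm}[h]
\caption{\textsc{SampleResidual}$(\omega,\text{tolerance})$}\label{alg:main}
\begin{algorithmic}[1]
\State $A\gets\emptyset$; all charges $y_v$ are implicitly $0$
\While{$\rho(A)>$ tolerance}
\State Select a node $v$ with $\res_v(x_A)>0$ by one of two rules:
\State \quad\emph{random:} draw $v$ with probability proportional to $\res_v(x_A)/\omega_v$
\State \quad\emph{charging:} raise each $y_u$ at rate $\res_u(x_A)$ until such a node $v$ has $y_v=\omega_v$
\State Read column $v$, add $v$ to $A$, and recompute $x_A$
\EndWhile
\State \Return $x_A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Competitive locality]\label{th:columns}
Let $A$ be the final working set of Algorithm~\ref{alg:main}. It is the set of columns read, and it contains the support of every iterate.
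\begin{enumerate}\itemsep0pt
\item[(i)] With tolerance $0$, the output is $x^*$ and $\omega(A)\le2\,\omega(S^*)$.
\item[(ii)] With tolerance $(1+\delta)\epsilon$, where $\delta,\epsilon>0$, we have $\omega(A)\le2(1+1/\delta)\,\omega(\supp z)$ for every $z$ with $\res(z)\le\epsilon$.
\end{enumerate}
The bounds hold always for the charging rule, and in expectation for the random rule.
\end{theorem}

This theorem bounds access to the matrix and does not count the time spent on restricted problems. Section~\ref{sec:time} accounts for all computation.

\subsection{Diagonal dominance is the threshold}

An algorithm \emph{touches} $v$ if it reads column $v$ or outputs $x_v\neq0$. We give it the diagonal of $Q$ for free.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $h=0$ and $b=\mathbf 1$, and require an output with $\res(x)\le1/2$.
\begin{enumerate}\itemsep0pt
\item[(i)] For every even $s$, there is a family of positive definite SDD matrices with $|S^*|=s$ on which every deterministic algorithm touches $2s$ nodes in the worst case.
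\item[(ii)] For every $\beta\in(0,1/2]$ and $n\ge4$, there is a family of positive definite matrices with $|S^*|=2$ and $\sum_{u\ne v}|Q_{uv}|\le(1+\beta)Q_{vv}$ on which every deterministic algorithm touches all $n$ nodes in the worst case. A randomized algorithm that succeeds with probability $2/3$ must read at least $n/4$ columns in the worst case. For each member, $HQH$ is SDD for some positive diagonal $H$.
\end{enumerate}
\end{theorem}

\subsection{High-degree nodes}

The random rule can be run without reading any column in full. Here a \emph{probe} looks up the data of one node, returns an entry $Q_{uv}$, returns $o_u=\sum_{v\ne u}|Q_{vu}|$, or draws a neighbor $v$ of $u$ with probability $|Q_{vu}|/o_u$.

\begin{theorem}[No dependence on degrees]\label{th:hubs}
Suppose $o_v\le(1-\alpha)Q_{vv}$ for all $v$, and some $z$ with at most $s$ nonzeros has $\res(z)\le\epsilon$. Given $s$, $\alpha>0$ and $\epsilon>0$, a randomized algorithm uses $O\big(s^2\res(0)/(\alpha\epsilon)\big)$ probes and returns $x$ with at most $32s$ nonzeros. With probability at least $3/4$, $\res(x)\le2\epsilon$.
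\end{theorem}

\section{Solving in almost-linear time}\label{sec:time}

Algorithm~\ref{alg:main} solves a new problem after each added node, so its time is at least quadratic if each solve starts afresh. We now remove this overhead. Time counts arithmetic operations, including square roots, and accesses to the input.

\begin{assumption}\label{as:range}
Each penalty is $h_v(t)=\lambda_v|t|$ on $[-B_v^-,B_v^+]$ and $\infty$ elsewhere, where $\lambda_v\ge0$ and $B_v^\pm\in[0,\infty]$ are not both zero. We are given $U\ge2$ such that $Q_{vv},|b_v|,\lambda_v\le U$, and such that $\lambda_{\min}(Q)$, $\epsilon$, and all nonzero $|Q_{uv}|$ and $B_v^\pm$ are at least $1/U$.
\end{assumption}

\begin{theorem}[Output-sensitive solver]\label{th:time}
Fix any constant $\gamma>0$. Under Assumption~\ref{as:range}, given $\epsilon$ and $\delta\in(0,1]$, a deterministic algorithm returns $x$ with $\res(x)\le(1+\delta)\epsilon$ in time
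\[
\big(|V_0|+\vol_\epsilon/\delta+U^{\gamma}\big)^{1+o(1)} .
\]
It does not need to know $\vol_\epsilon$.
\end{theorem}

If $U$ is polynomial in $|V_0|+\vol_\epsilon$, a small enough $\gamma$ makes the last term negligible.

\subsection{Analysis}

The proofs are in Appendix~\ref{app:time}. The double cover removes the signs from $Q$, although $b$ remains signed. Call an instance \emph{grounded at size $m$} if the off-diagonal entries of $Q$ are nonpositive, every $a_v=\sum_uQ_{uv}$ is positive, the penalties have the form above with finite boxes, and the numbers are polynomially bounded. The last condition means that $a_v$ and the nonzero $|Q_{uv}|$ and $B_v^\pm$ lie in $[m^{-O(1)},m^{O(1)}]$, and that $|b_v|,\lambda_v\le m^{O(1)}$.

Let $K=\chi\log^5m$, where $\chi=m^{o(1)}$ is the approximation factor in Fact~\ref{fact:ds}. For a set $A_0$ and $\mu>0$, put
\[
F_\mu(x)=F(x)+\mu\sum_{v\notin A_0}c_v|x_v| .
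\]

\begin{lemma}[Expansion]\label{lem:expand}
Let $m$ be sufficiently large. Take an instance grounded at size $m$, a set $A_0$, and numbers $R,\mu,\zeta\in[m^{-O(1)},m^{O(1)}]$ with
\[
|V_0|\le m/8,\qquad\vol(A_0)\le m/8,\qquad\rho(A_0)\le R\le\mu m/K .
\]
In deterministic time $m^{1+o(1)}$ one can find a vector $\tilde x$ and a set $A\supseteq A_0$ with $\vol(A\setminus A_0)=O(m/\log^3m)$ and the following property. The minimizer $\hat x$ of $F_\mu$ over vectors supported in $A$ satisfies $\|\tilde x-\hat x\|_\infty\le\zeta$, and $\res_v(\hat x)\le2\mu c_v$ for all $v\notin A$.
\end{lemma}

The added $\ell_1$ term makes the residual of $\hat x$ aligned. Lemma~\ref{lem:half} then turns the pointwise bound $2\mu c_v$ into $\rho(A)\le\epsilon+4\mu\vol_\epsilon$. So each call can halve our bound on $\rho-\epsilon$, and $O(\log m)$ calls suffice.

To prove Lemma~\ref{lem:expand}, we descend on the dual flow problem. An unread node absorbs any flow that reaches it, for a small toll, and we read its column once it holds $\mu c_v/2$ units. Moving flow into or out of such a node is made expensive, so each column read is paid for by a decrease of the objective. Lemma~\ref{lem:half} shows that an optimal flow pays little toll, so the expense never prevents convergence.

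\section{Applications}\label{sec:apps}

Let $W$ be a symmetric matrix of edge weights of either sign, with zero diagonal. Let $D$ be the diagonal matrix of its absolute row sums, assumed positive, and let $L=D-W$. The proofs are in Appendix~\ref{app:apps}.

\subsection{Linear systems and PageRank}

The matrix $I-(1-\alpha)D^{-1/2}WD^{-1/2}$ used in \citep{huang} becomes the SDD matrix $D-(1-\alpha)W$ after the known rescaling by $D^{1/2}$. Taking $h_v(t)=\lambda_v|t|$ gives $\ell_1$-regularized PageRank, now with signed seeds and signed weighted edges.

\begin{corollary}\label{cor:pr}
Fix $\gamma>0$ and suppose Assumption~\ref{as:range} holds.
\begin{enumerate}\itemsep0pt
\item[(i)] If $\|Qz-b\|_1\le\epsilon$ for some $z$ of support volume $s$, one can find $x$ with $\|Qx-b\|_1\le2\epsilon$ in deterministic time $(|\supp b|+s+U^\gamma)^{1+o(1)}$.
\item[(ii)] For $\ell_1$ and box penalties, one can find $x$ with $\|x-x^*\|_2\le1/U$ in deterministic time $(|V_0|+\vol(S^*)+U^\gamma)^{1+o(1)}$.
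\end{enumerate}
\end{corollary}

\subsection{Online node labeling}

Let $\tilde y_t\in\{-1,0,1\}^V$ hold the labels revealed in the first $t$ rounds. For $\beta>0$ and $\lambda\ge0$, consider the regularized scores
\[
x^t=\arg\min_x\ \tfrac12x^T(L+\beta I)x-\tilde y_t^Tx+\lambda\|x\|_1 .
\]

\begin{corollary}\label{cor:onl}
The scores can be maintained exactly and deterministically while reading, in round $t$, columns of total volume at most $2\vol(\{v:x_v^t\neq x_v^{t-1}\})$.
\end{corollary}

\section{Discussion}

\paragraph{What replaces support containment.} For signed SDD matrices, containment holds up to a factor of $2$, provided nodes are chosen by sampling or charging. Theorem~\ref{th:lower}(ii) shows that this does not survive an unknown diagonal rescaling. Kernel problems are therefore covered only when the regularized kernel matrix is dominant in a known scaling.

\paragraph{Limitations.} Theorem~\ref{th:time} relies on a data structure that is not currently practical, and we report no experiments. Because of the $U^\gamma$ term, it does not subsume the $\alpha$-independent bound of \citep{li} on their special case. We do not know the best constant for randomized algorithms in Theorem~\ref{th:columns}(i), or whether the $o(1)$ in the exponent can be replaced by logarithmic factors.

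\appendix

\section{Proofs from Section~\ref{sec:sub}}\label{app:sub}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
We may assume $\res(z)<\infty$. Let $r'$ be the residual vector of $z$ with $|r_v'|=\res_v(z)$. Put $\Delta=x-z$ and $T=\supp(\Delta)$. Grouping terms by columns and using dominance gives
\begin{equation}\label{eq:dom}
\sum_{v\in T}\sign(\Delta_v)(Q\Delta)_v-\sum_{v\notin T}|(Q\Delta)_v|\ \ge\ \sum_{u\in T}|\Delta_u|\Big(Q_{uu}-\sum_{v\ne u}|Q_{vu}|\Big)\ \ge0 .
\end{equation}
Since $\partial g_v$ is monotone, for $v\in T$ we have $\sign(\Delta_v)\big(-(Q\Delta)_v-r_v+r_v'\big)\ge0$. Hence
\[
\sign(\Delta_v)\,r_v\le|r_v'|-\sign(\Delta_v)(Q\Delta)_v\qquad(v\in T).
\]
If $v\notin T\cup S$, then $x_v=z_v=0$, and so
\[
|r_v|=\res_v(x)\le|r_v'|+|(Q\Delta)_v|\qquad(v\notin T\cup S).
\]
Summing these inequalities and applying \eqref{eq:dom},
\[
\sum_{v\in T}\sign(\Delta_v)\,r_v+\sum_{v\notin T\cup S}|r_v|\le\res(z).
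\]
On $T\setminus S$ we have $\Delta_v=x_v$, so alignment gives $\sign(\Delta_v)r_v=|r_v|$. On $T\cap S$ the summand is at least $-|r_v|$. Thus $\sum_{v\notin S}|r_v|-\sum_{v\in S}|r_v|\le\res(z)$, which is the first claim.

The vector $x_A$ has an aligned residual vector with $r_v=0$ on $A$ and $|r_v|=\res_v(x_A)$ elsewhere. This gives \eqref{eq:half}. If $S\subseteq A$, the sum in \eqref{eq:half} is empty, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:columns}]
Each iteration adds a new node and $\rho(V)=0$, so there are at most $n$ iterations. In case (i) let $z=x^*$ and $C=2$. In case (ii) let $C=2(1+1/\delta)$, and note that $\rho(A)-\epsilon\ge\frac{\delta}{1+\delta}\rho(A)$ while the loop runs. With $S=\supp(z)$, in both cases \eqref{eq:half} gives, at every iteration,
\begin{equation}\label{eq:share}
\sum_v\res_v(x_A)\le C\sum_{v\in S}\res_v(x_A).
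\end{equation}

\emph{Charging rule.} By \eqref{eq:share}, $\sum_vy_v\le C\sum_{v\in S}y_v$ at all times. No charge exceeds its cost, and $y_v=\omega_v$ on $A$. Hence $\omega(A)\le\sum_vy_v\le C\omega(S)$.

\emph{Random rule.} Let $Y=\sum_v\res_v(x_A)/\omega_v$. In one iteration, the expected increase of $\omega(A)$ is $\sum_v\res_v(x_A)/Y$, and that of $\omega(A\cap S)$ is $\sum_{v\in S}\res_v(x_A)/Y$. By \eqref{eq:share}, $\omega(A)-C\omega(A\cap S)$ is a supermartingale started at $0$. Hence $\mathbb E\,\omega(A)\le C\omega(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We prove (ii) first. Let $a=\beta/n$. For a pair $P=\{i,j\}$, set
\[
Q^P=I+a\mathbf 1\mathbf 1^T-e_ie_j^T-e_je_i^T .
\]
The matrix $I-e_ie_j^T-e_je_i^T$ is positive semidefinite with kernel spanned by $e_i+e_j$, which is not orthogonal to $\mathbf 1$. So $Q^P$ is positive definite. The solution of $Q^Px=\mathbf 1$ is $(e_i+e_j)/(2a)$.

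All diagonal entries equal $1+a$. The absolute off-diagonal row sums are $1+a(n-3)$ on $P$ and $a(n-1)$ elsewhere, so they are at most $1+\beta$. Let $H_{ii}=H_{jj}=(n-2)/2$, and $H_{kk}=1$ otherwise. The matrix $HQ^PH$ is SDD if $Q^P_{vv}H_{vv}\ge\sum_{u\neq v}|Q^P_{uv}|H_{uu}$ for all $v$. This is an equality on $P$, and elsewhere it reads $1+a\ge a(2n-5)$, which holds.

Any valid output determines $P$. Suppose $r=Q^Px-\mathbf 1$ has $\|r\|_1\le1/2$, and let $y=a\mathbf 1^Tx$. Then $r_i+r_j=2(y-1)$, $r_i-r_j=2(x_i-x_j)$, and $r_k=x_k+y-1$ for $k\notin P$. Hence $|y-1|\le1/4$, $|x_i-x_j|\le1/4$ and $|x_k|\le3/4$. It follows that
\[
x_i+x_j\ge\frac{3n}{4\beta}-\frac34(n-2)\ge\frac92,
\]
so $P=\{v:x_v>1\}$.

For $k\notin P$, column $k$ is $e_k+a\mathbf 1$, whatever $P$ is. Against a deterministic algorithm, give this answer for the first $n-2$ distinct columns. If the algorithm stops earlier, several pairs are consistent with the answers and it fails on one of them. Otherwise the two remaining nodes form $P$ and lie in the support of the output. So all $n$ nodes are touched.

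For a randomized algorithm reading at most $q$ columns, choose $P$ uniformly and fix the random bits. Consider the run in which every answer is $e_k+a\mathbf 1$. Its queries meet $P$ with probability at most $2q/n$, and its output is valid for at most one pair. The success probability is therefore at most $2q/n+1/6$, which forces $q\ge n/4$.

For (i), take $n=4$ and $\beta=1/2$. The row sums are then $1+a$ and $3a$, so $Q^P$ is SDD. Take a direct sum of $s/2$ such blocks, and apply the adversary to each block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hubs}]
Let $R_0=\res(0)$, and output $0$ if $R_0\le2\epsilon$. Otherwise, write $x=x_A$ for the current iterate. If $x_v\ne0$, then $-(Qx)_v\in\partial g_v(x_v)$, so monotonicity of $\partial g_v$ gives $\sign(x_v)(Qx)_v\le\res_v(0)$. The first inequality of \eqref{eq:dom}, with $\Delta=x$, now gives $\alpha\sum_uQ_{uu}|x_u|\le R_0$. Define
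\[
\pi_v=\res_v(0)+\sum_{u\in A\setminus\{v\}}|Q_{vu}||x_u|,\qquad M=\sum_v\pi_v=R_0+\sum_{u\in A}o_u|x_u|\le R_0/\alpha .
\]
For $v\notin A$ we have $\res_v(x)\le\pi_v$.

We propose $v$ with probability $\pi_v/M$. This distribution is a known mixture of a distribution on the input list $V_0$ and the neighbor distributions of the nodes of $A$, so one draw costs $O(1)$ probes. If $v\in A$, we reject. Otherwise we probe $Q_{vu}$ for all $u\in A$, and add $v$ to $A$ with probability $\res_v(x)/\pi_v$. Accepted nodes follow the random rule with $\omega=1$, and the probed entries suffice to recompute $x_A$. We stop after $32s$ acceptances or $\lceil16sR_0/(\alpha\epsilon)\rceil$ proposals. Each proposal costs $O(s)$ probes, which gives the stated total.

Consider the process without these limits, until $\rho(A)\le2\epsilon$. By Theorem~\ref{th:columns}(ii), it makes at most $4s$ acceptances in expectation. By \eqref{eq:half}, each proposal adds a node of $\supp(z)$ with probability at least $(\rho(A)-\epsilon)/(2M)\ge\alpha\epsilon/(2R_0)$. So it makes at most $2sR_0/(\alpha\epsilon)$ proposals in expectation. By Markov's inequality, each limit is exceeded with probability at most $1/8$. Later acceptances cannot increase $\rho$.
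\end{proof}

\section{Proofs from Section~\ref{sec:time}}\label{app:time}

\subsection{The data structure}

Arcs are oriented, and flows may have either sign. We use one external result.

\begin{fact}[{Min-ratio cycle solver; \citep[Section 3, Definition 3.7]{ckl24}, see also \citep[Definition 5.1, Theorem 5.2]{kmps}}]\label{fact:ds}
There are $\chi=m^{o(1)}$, $\chi\geq1$, and a deterministic data structure for multigraphs with at most $m$ nodes and arcs. Each arc has a length $\bar\ell_e>0$ and a gradient $\bar p_e$, of magnitudes in $[m^{-O(1)},m^{O(1)}]$. Write $\|\Delta\|_{\bar\ell}=\sum_e\bar\ell_e|\Delta_e|$. The structure is initialized with a flow $f$ and parameters $q,\Gamma,\nu>0$, and supports the following operations.
\begin{itemize}\itemsep0pt
\item \textsc{Apply} either certifies that $\bar p^T\Delta\ge-\chi q\|\Delta\|_{\bar\ell}$ for all circulations $\Delta$, or adds to $f$ a circulation $\Delta$ with $\bar p^T\Delta=-\Gamma\le-q\|\Delta\|_{\bar\ell}$. In the second case it reports some arcs with their current flows. Afterwards every arc has $\bar\ell_e|f_e-\bar f_e|\le\nu$, where $\bar f_e$ is its last reported (or initial) flow.
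\item The length and gradient of an arc just reported may be changed, and an arc with zero flow may be inserted.
\end{itemize}
The first $t$ calls to \textsc{Apply} report $O(t\Gamma/(q\nu))$ arcs in total. Initializing and returning $f$ take time $m^{1+o(1)}$. Each operation and each report takes amortized time $m^{o(1)}$.
\end{fact}

New nodes are taken from a pool of isolated nodes created at initialization.

\subsection{The network}

Fix the data of Lemma~\ref{lem:expand}, and a number $Z=m^{O(1)}$ with $Z\ge1$ and $B_v^\pm\le Z$ for all $v$. For $A\supseteq A_0$, the \emph{frontier} consists of the nodes outside $A$ that lie in $V_0$ or have a neighbor in $A$. The network of $A$ has as nodes $A$, the frontier, and a ground node $o$. It has three kinds of arcs.
\begin{itemize}\itemsep0pt
\item \emph{Conductors.} There is one arc of weight $w_e=|Q_{uv}|$ for each neighboring pair with an endpoint in $A$, and an arc $(v,o)$ of weight $w_e=a_v$ for each $v\in A$. The cost is $f_e^2/(2w_e)$.
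\item \emph{Penalty arcs.} Each node $v\ne o$ has an arc $(v,o)$ with flow $\xi_v$. Its cost is the convex conjugate
\[
g_v^*(\xi_v)=B_v^+(\xi_v+b_v-\lambda_v)_++B_v^-(-\xi_v-b_v-\lambda_v)_+ .
\]
\item \emph{Slack arcs.} Each node $v\notin A_0\cup\{o\}$ has an arc $(v,o)$ with flow $\sigma_v$. Its cost is $0$ on the frontier, and $Z(|\sigma_v|-\mu c_v)_+$ for $v\in A\setminus A_0$.
\end{itemize}
There are at most $3\vol(A)+2|V_0|$ arcs, which is at most $m$ while $\vol(A)\le m/4$. The network can be built from the columns in $A$. All costs are nonnegative, and $g_v^*$ vanishes exactly on $\partial g_v(0)$. In particular $g_v^*(0)=0$ for $v\notin V_0$.

Let $E_A(f)$ be the total cost of a circulation $f$, and let $\OPT_A$ be its minimum. The value $E_A(0)=\sum_{v\in V_0}g_v^*(0)\le m^{O(1)}$ does not depend on $A$.

\begin{lemma}[Duality]\label{lem:dual}
Let $\hat x$ minimize $F_\mu$ over vectors supported in $A$.
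\begin{enumerate}\itemsep0pt
\item[(a)] $\hat x$ has an aligned residual vector $r$ with $r_v=0$ on $A_0$ and $|r_v|\le\mu c_v$ on $A$. Moreover $\|r\|_1\le R$.
\item[(b)] $\OPT_A=-F_\mu(\hat x)$, so $\OPT_A$ is nondecreasing in $A$. It is attained by a circulation $\hat f$ with slack flows $\hat\sigma_v=r_v$, and with $\hat f_e=w_e(\hat x_u-\hat x_v)$ on each conductor $e=(u,v)$, where $\hat x_o=0$.
\item[(c)] Every circulation $f$ satisfies
\[
E_A(f)-\OPT_A\ge\sum_{\text{conductors }e}\frac{(f_e-\hat f_e)^2}{2w_e}+\sum_{\text{frontier }v}g_v^*(\xi_v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By optimality of $\hat x$, we may take $r_v=0$ on $A_0$, and $r_v=\mu c_v\sign(\hat x_v)$ at nodes of $A\setminus A_0$ with $\hat x_v\ne0$. At all other nodes take the choice with $|r_v|=\res_v(\hat x)$. On $A\setminus A_0$ this is at most $\mu c_v$, again by optimality. This $r$ is aligned. Lemma~\ref{lem:half} with $z=x_{A_0}$ gives $\|r\|_1\le\rho(A_0)\le R$.

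(b, c) For $e=(u,v)$ write $\nabla_e=\hat x_u-\hat x_v$. We have $\hat x^TQ\hat x=\sum_{\text{conductors}}w_e\nabla_e^2$. Every circulation has $\sum_ef_e\nabla_e=0$, summed over all arcs. Subtracting this zero sum gives
\begin{align*}
E_A(f)+F_\mu(\hat x)={}&\sum_{\text{conductors}}\frac{(f_e-w_e\nabla_e)^2}{2w_e}+\sum_v\big[g_v^*(\xi_v)+g_v(\hat x_v)-\xi_v\hat x_v\big]\\
&+\sum_{v\in A\setminus A_0}\big[Z(|\sigma_v|-\mu c_v)_++\mu c_v|\hat x_v|-\sigma_v\hat x_v\big].
\end{align*}
Every term is nonnegative, by the Fenchel--Young inequality and $|\hat x_v|\le Z$. Set $\hat f_e=w_e\nabla_e$, $\hat\sigma_v=r_v$ and $\hat\xi_v=-(Q\hat x)_v-r_v$. The net conductor flow out of $v$ is $(Q\hat x)_v$, so $\hat f$ is a circulation, and it makes every term vanish. This proves (b). Part (c) follows because $\hat x_v=0$ on the frontier.
\end{proof}

\subsection{Smoothing}

Put $\theta=K/\mu$, so that $\theta R\le m$. At scale $\eta\in[m^{-O(1)},m^{O(1)}]$, we use the cost with a toll,
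\[
C(f)=E_A(f)/\eta+2\theta\|\sigma\|_1 .
\]
We define a smoothed cost $\phi_e$ and a length $\ell_e$ for each arc, and set $\Phi=\sum_e\phi_e$.

A conductor contributes $(kf_e)^2/2$ to $C$, with $k=(\eta w_e)^{-1/2}$. Let $\phi_e$ be this function, and let $\ell_e=k$.

Since $2t_+=t+|t|$, any other arc contributes an affine function plus between one and three terms $k_j|f_e-t_j|$ with $k_j>0$. To obtain $\phi_e$, replace each such term by $\psi(k_j(f_e-t_j))$, where
\[
\psi(t)=|t|-\log(1+|t|),\qquad\psi'(t)=\frac t{1+|t|},\qquad\psi''(t)=\frac1{(1+|t|)^2}.
\]
Let $\ell_e(f_e)=\sum_jk_j/(1+k_j|f_e-t_j|)$, plus an additional $\theta$ if $e$ is a slack arc.

\begin{lemma}\label{lem:smooth}
Suppose the network has at most $m$ arcs and $\vol(A)\le m$.
\begin{enumerate}\itemsep0pt
\item[(a)] If $\ell_e(\bar t)|t-\bar t|\le1/2$, then $\ell_e(t)\ge\frac23\ell_e(\bar t)$ and $|\phi_e'(t)-\phi_e'(\bar t)|\le4\ell_e(\bar t)^2|t-\bar t|$.
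\item[(b)] For circulations $f$ and $f'$,
\[
C(f)-C(f')\le\nabla\Phi(f)^T(f-f')-\sum_e\ell_e(f_e)|f_e-f_e'|+\theta\|\sigma-\sigma'\|_1+6m .
\]
\item[(c)] $\Phi\le C$. If a circulation has $\Phi(f)\le m^{O(1)}$, then $\|f\|_\infty\le m^{O(1)}$ and $C(f)-\Phi(f)=O(m\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Between $\bar t$ and $t$, each quantity $1+k_j|\cdot-t_j|$ stays within a factor $[\frac12,\frac32]$ of its value at $\bar t$. So $\ell_e$ stays in $[\frac23\ell_e(\bar t),2\ell_e(\bar t)]$. Now use $0\le\phi_e''\le\ell_e^2$.

(b) For the quadratic terms,
\[
\tfrac12t^2-\tfrac12t'^2=t(t-t')-\tfrac12(t-t')^2\le t(t-t')-|t-t'|+\tfrac12 .
\]
For the absolute values, $|t|=\psi'(t)t+\frac{|t|}{1+|t|}$ and $|t'|\ge\psi'(t)t'+\frac{|t'|}{1+|t|}$. Together with $|t'|\ge|t-t'|-|t|$, these give
\[
|t|-|t'|\le\psi'(t)(t-t')-\frac{|t-t'|}{1+|t|}+2 .
\]
Sum over all terms, of which there are at most three per arc. The term $\theta\|\sigma-\sigma'\|_1$ compensates for the additional length of the slack arcs.

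(c) The difference $C-\Phi$ is a sum of at most $3m$ nonnegative terms $\log(1+k_j|f_e-t_j|)$. The conductor costs and the toll bound the conductor and slack flows by $m^{O(1)}(1+C(f))$. Flow conservation gives a bound of the same form on the penalty arcs. Hence
\[
C(f)\le\Phi(f)+O\big(m\log m+m\log(1+C(f))\big).
\]
This forces $C(f)\le m^{O(1)}$, and both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expand}}

\paragraph{Procedure.} Use Fact~\ref{fact:ds} with
\[
q=1/(4\chi),\qquad\nu=q/20,\qquad\Gamma=q\nu .
\]
For each arc, store $\bar\ell_e=\ell_e(\bar f_e)$ and a number $\bar p_e$ within $\nu\bar\ell_e$ of $\phi_e'(\bar f_e)$. This tolerance lets us keep $|\bar p_e|\ge m^{-O(1)}$. To \emph{open} a frontier node is to read its column, add it to $A$, and insert the new arcs with zero flow.

Start with $A=A_0$, $f=0$ and $\eta=1+E_A(0)$. A phase has three steps.
\begin{enumerate}\itemsep0pt
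\item Open every frontier node with $|\sigma_v|\ge\mu c_v/2$. Initialize the data structure with $\bar f=f$.
\item Call \textsc{Apply} until it returns a certificate. After each other call, open every frontier node whose slack arc was reported with $|\sigma_v|\ge\mu c_v/2$. Then refresh $\bar\ell_e$ and $\bar p_e$ on the reported arcs.
\item Retrieve $f$.
\end{enumerate}
Halve $\eta$ between phases. Stop after the first phase with $9m\eta\le\zeta'$, where $\zeta'\ge m^{-O(1)}$ is chosen below. There are $O(\log m)$ phases. We analyze the run for as long as $\vol(A)\le m/4$, and then show that this bound is never violated.

\paragraph{Steps decrease $\Phi$.} A step has $\|\Delta\|_{\bar\ell}\le\Gamma/q=\nu$. So $\bar\ell_e|f_e-\bar f_e|\le2\nu$ along the whole step. By Lemma~\ref{lem:smooth}(a),
\begin{equation}\label{eq:grad}
|\phi_e'(f_e)-\bar p_e|\le9\nu\bar\ell_e\le\tfrac q2\bar\ell_e .
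\end{equation}
Therefore $\Phi(f+\Delta)-\Phi(f)\le-\Gamma+\frac q2\|\Delta\|_{\bar\ell}\le-\Gamma/2$.

\paragraph{Opening does not increase $\Phi$.} A frontier node has $|\bar\sigma_v|<\mu c_v/2$ before each step. Its slack arc has length at least $\theta$, so $|\sigma_v-\bar\sigma_v|\le2\nu/\theta\le\mu/2$ after the step. Thus
\begin{equation}\label{eq:front}
|\sigma_v|\le\mu c_v\quad\text{for every frontier node, including at the moment it is opened.}
\end{equation}
So when $v$ is opened, its new slack cost is zero. The new arcs also have zero cost, because new frontier nodes lie outside $V_0$. Hence $E_A(f)$ and $C(f)$ are unchanged. Each added smoothed cost is at most the true cost, which is zero, so $\Phi$ does not increase. The only old arc whose cost function changes is the slack arc of $v$, and its stored values are refreshed.

\paragraph{A certificate implies near-optimality.} Let $\hat f$ be the optimum from Lemma~\ref{lem:dual} for the current $A$. Apply the certificate to $\Delta=\hat f-f$. With \eqref{eq:grad} and Lemma~\ref{lem:smooth}(a), it gives
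\[
\nabla\Phi(f)^T(f-\hat f)\le\big(\chi q+\tfrac q2\big)\|f-\hat f\|_{\bar\ell}\le\tfrac38\|f-\hat f\|_{\bar\ell}\le\sum_e\ell_e(f_e)|f_e-\hat f_e| .
\]
By Lemma~\ref{lem:smooth}(b), $C(f)-C(\hat f)\le\theta\|\sigma\|_1+\theta\|\hat\sigma\|_1+6m$. Since $\theta\|\hat\sigma\|_1\le\theta R\le m$, this rearranges to
\begin{equation}\label{eq:cert}
\frac{E_A(f)-\OPT_A}{\eta}+\theta\|\sigma\|_1\le3\theta\|\hat\sigma\|_1+6m\le9m .
\end{equation}

\paragraph{Number of steps.} Every phase starts with $C(f)\le\OPT_A/\eta+18m$. For the first phase this holds because $C(0)\le1$. For later phases it is \eqref{eq:cert} multiplied by $2$, since $\eta$ was halved.

During a phase $\Phi$ never increases, and $\OPT_A\le E_A(0)$. So $\Phi\le m^{O(1)}$ throughout, with an exponent that does not depend on the phase. By Lemma~\ref{lem:smooth}(c), all flows are polynomially bounded, so the lengths and gradients are in the range required by Fact~\ref{fact:ds}. The same lemma gives $\Phi(f)\ge\OPT_A/\eta-O(m\log m)$. As $\OPT_A$ never decreases, $\Phi$ falls by $O(m\log m)$ during the phase.

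A phase therefore has $O(m\log m/\Gamma)=O(\chi^2m\log m)$ steps, and $O(1)$ reports per step on average. The total time is $m^{1+o(1)}$.

\paragraph{Volume opened.} A step changes $\sigma$ by at most $\nu/\theta$ in $\ell_1$ norm. The total change over all phases is thus at most
\[
O(\log m)\cdot O\Big(\frac{m\log m}{\Gamma}\Big)\cdot\frac\nu\theta=O\Big(\frac{\mu\chi m\log^2m}{K}\Big)=O\Big(\frac{\mu m}{\log^3m}\Big).
\]
Each $\sigma_v$ starts at $0$ and must reach magnitude $\mu c_v/2$ before $v$ is selected for opening. So the selected nodes have total volume $O(m/\log^3m)$. This count includes a node as soon as it is selected, before its column is read. For large $m$ it is below $m/8$, so no opening can violate $\vol(A)\le m/4$.

\paragraph{Output.} At the end, \eqref{eq:cert} gives $E_A(f)-\OPT_A\le\zeta'$. By Lemma~\ref{lem:dual}(c), each conductor has $|f_e-\hat f_e|\le\sqrt{2w_e\zeta'}$, and each frontier node has $g_v^*(\xi_v)\le\zeta'$. The latter gives $\dist(\xi_v,\partial g_v(0))\le m^{O(1)}\zeta'$, because the nonzero $B_v^\pm$ are at least $m^{-O(1)}$.

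For $v\in A$, let $\tilde x_v=f_e/a_v$, where $e$ is the conductor $(v,o)$. Let $\tilde x_v=0$ elsewhere. Then $|\tilde x_v-\hat x_v|\le\sqrt{2\zeta'/a_v}$ on $A$. For a frontier node $v$, flow conservation and \eqref{eq:front} give
\[
\res_v(\hat x)\le|\sigma_v|+\dist(\xi_v,\partial g_v(0))+\sum_{\text{conductors }e\ni v}|f_e-\hat f_e|\le\mu c_v+m^{O(1)}\big(\zeta'+\sqrt{\zeta'}\big).
\]
All other nodes outside $A$ have residual $0$. A small enough inverse polynomial $\zeta'$ gives both conclusions. \qed

\subsection{Proof of Theorem~\ref{th:time}}

Let $R_0=\res(0)$, and output $0$ if $R_0\le\epsilon$. Otherwise $\vol_\epsilon\ge1$. Suppose first that we know a number $N\ge|V_0|+\vol_\epsilon/\delta+U^\gamma$. Let $m$ be the least power of two, above a large constant, with $m\ge100KN$. Then $m=N^{1+o(1)}$, and $U$, $1/\delta$ and $R_0\le NU$ are all $m^{O(1)}$.

\paragraph{Step 1: finite boxes and strict dominance.} We have $g_v(t)\ge-\res_v(0)|t|$, so $F(x)\ge\|x\|_2^2/(2U)-R_0\|x\|_2$. Put $Z=2UR_0+1$. Then
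\begin{equation}\label{eq:bounded}
F(x)\le0\quad\Longrightarrow\quad\|x\|_2\le Z-1 .
\end{equation}
Replace $B_v^\pm$ by $\min\{B_v^\pm,Z\}$. Replace $Q$ by $Q'=Q+\tau I$, where $\tau=\min\{1,\delta\epsilon/(8mZ)\}$. Primes denote the new instance, which has the same $V_0$. If $x$ has at most $m$ nonzeros and $\|x\|_\infty<Z$, then $\res'(x)\le\res(x)+\tau\|x\|_1\le\res(x)+\delta\epsilon/8$.

Let $S$ be a support attaining $\vol_\epsilon$, and let $z=x_S$. By Lemma~\ref{lem:half}, $\res(z)\le\epsilon$. Since $F(z)\le0$, \eqref{eq:bounded} applies, and so $\res'(z)\le(1+\delta/8)\epsilon$.

\paragraph{Step 2: the double cover.} Give each node $v$ two copies $v^+$ and $v^-$. If $Q_{uv}<0$, join $u^\pm$ to $v^\pm$. If $Q_{uv}>0$, join $u^\pm$ to $v^\mp$. In both cases the off-diagonal entry is $-|Q_{uv}|$. Both copies have diagonal entry $Q'_{vv}$, and $v^\pm$ has the function $g_v'(\pm t)$ in place of $g_v$.

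This instance is grounded at size $m$, since its column sums are at least $\tau$. Its columns can be generated on demand and have the same sizes $c_v$. Its objective is invariant under $(x^+,x^-)\mapsto(-x^-,-x^+)$. At $(x,-x)$ its objective is $2F'(x)$ and its residual is $2\res'(x)$. In particular, $(z,-z)$ has support volume at most $s=2\delta N$ and residual at most $\epsilon_1=2(1+\delta/8)\epsilon$.

\paragraph{Step 3: halving the excess residual.} Work on the cover, and write $\rho_1$ for its restricted residual. We maintain a set $A_0$ and a number $X$ with $\rho_1(A_0)\le\epsilon_1+X$, starting from $A_0=\emptyset$ and $X=2R_0$.

While $X>\delta\epsilon/2$, apply Lemma~\ref{lem:expand} with $R=\epsilon_1+X$, $\mu=X/(8s)$ and $\zeta=1$. This is allowed because
\[
R/\mu=8s(1+\epsilon_1/X)\le88N\le m/K .
\]
Let $A$ and $\hat x$ be as in that lemma, and let $r$ be the aligned residual vector from Lemma~\ref{lem:dual}(a). Then $|r_v|\le2\mu c_v$ at every node. Apply Lemma~\ref{lem:half} twice, the second time with the comparison vector $(z,-z)$:
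\[
\rho_1(A)\le\res(\hat x)\le\|r\|_1\le\epsilon_1+4\mu s=\epsilon_1+X/2 .
\]
So we may replace $A_0$ by $A$ and halve $X$. There are $O(\log m)$ calls, and each adds volume $O(m/\log^3m)$. The volume therefore stays below $m/16$, as the calls require.

Let $A\subseteq V$ now be the set of nodes with a copy in the final set, and let $A^\pm$ consist of both copies of these nodes. Then $\vol(A^\pm)\le m/8$. By monotonicity of $\rho_1$, we have $\rho_1(A^\pm)\le\epsilon_1+\delta\epsilon/2$. By invariance and uniqueness, the restricted minimizer on $A^\pm$ is $(x',-x')$, where $x'$ minimizes $F'$ over vectors supported in $A$. Hence
\[
\res'(x')\le(1+3\delta/8)\epsilon .
\]
Since $F(x')\le F'(x')\le0$, \eqref{eq:bounded} shows that the truncation of the boxes is inactive at $x'$.

\paragraph{Step 4: the output.} Apply Lemma~\ref{lem:expand} to the principal subinstance on $A^\pm$, with $A_0=A^\pm$ and $R=\mu=1$. This subinstance is grounded and has restricted residual $0$ on $A_0$. The positive copies give a vector $\tilde x$ supported in $A$ with $\|\tilde x-x'\|_\infty\le\zeta$, for an inverse polynomial $\zeta\le1$ of our choice.

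The residual is not continuous at the kinks of $g_v$, so we finish with one proximal step. Let $\Lambda=3U\ge\|Q'\|_2$. Put $x_v=0$ outside $A$, and for $v\in A$ put
\[
x_v=\arg\min_t\ g_v(t)+(Q'\tilde x)_v\,t+\tfrac\Lambda2(t-\tilde x_v)^2 .
\]
The map $\tilde x\mapsto x$ is nonexpansive in $\ell_2$ and fixes $x'$. So $\|x-x'\|_1\le m\zeta$ and $\|x-\tilde x\|_1\le2m\zeta$. For $v\in A$ we have $\Lambda(\tilde x_v-x_v)-(Q'\tilde x)_v\in\partial g_v(x_v)$. Therefore
\begin{align*}
\res_v(x)&\le\tau|\tilde x_v|+\Lambda|\tilde x_v-x_v|+|(Q(\tilde x-x))_v|&&(v\in A),\\
\res_v(x)&\le\res_v'(x')+|(Q(x-x'))_v|&&(v\notin A).
\end{align*}
The columns of $Q$ have $\ell_1$ norm at most $2U$. Summing over $v$ gives
\[
\res(x)\le(1+3\delta/8)\epsilon+\delta\epsilon/8+O(Um\zeta),
\]
which is at most $(1+\delta)\epsilon$ for small enough $\zeta$. The total time is $m^{1+o(1)}=N^{1+o(1)}$.

\paragraph{Unknown $N$.} Start from $N=|V_0|+1/\delta+U^\gamma$ and double it repeatedly. Abort a run that exceeds the time, size or numerical bounds above. Otherwise compute $\res(x)$, which takes time $m^{1+o(1)}$, and stop if it is at most $(1+\delta)\epsilon$. The first valid guess succeeds and is at most twice $|V_0|+\vol_\epsilon/\delta+U^\gamma$. The earlier runs add at most a logarithmic factor. \qed

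\section{Proofs from Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:pr}]
Part (i) is Theorem~\ref{th:time} with $h=0$ and $\delta=1$. For (ii), apply the theorem with $\delta=1$, $\epsilon=1/(2U^2)$, range parameter $2U^2$ and exponent $\gamma/2$. Then use $\vol_\epsilon\le\vol(S^*)$ and $\|x-x^*\|_2\le U\res(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onl}]
Let $Q=L+\beta I$, which is SDD and positive definite. Store $x^{t-1}$ and $Qx^{t-1}$ as sparse vectors. Up to a constant, the objective of round $t$ in the variable $\Delta=x-x^{t-1}$ has the form \eqref{eq:F}, with
\[
b=\tilde y_t-Qx^{t-1},\qquad h_v(\Delta_v)=\lambda|x_v^{t-1}+\Delta_v|-\lambda|x_v^{t-1}| .
\]
Since $x^{t-1}$ was optimal, only the newly labeled node can lie in $V_0$. The support of the minimizer is $\{v:x_v^t\ne x_v^{t-1}\}$. Apply Theorem~\ref{th:columns}(i) with the charging rule and $\omega_v=c_v$. The columns read also suffice to update $Qx^{t-1}$ to $Qx^t$.
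\end{proof}

\end{document}
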